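# The Computational Price of Learning Logical Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

A template of $N$ Horn clauses may express far fewer than $2^N$ meanings. Halving learns it with at most $C(L)$ mistakes, where the semantic capacity $C(L)$ is the logarithm of the number of meanings. We show that efficient learners cannot in general obtain any polynomial part of this saving. If one-way functions exist, then for every $\varepsilon>0$ there are templates of capacity at most $N^{\varepsilon}$ on which every efficient learner makes $N^{1-\varepsilon}$ mistakes. The templates are acyclic, each clause has at most two body atoms, and the background is a single fact. The hard queries are the atoms in reverse derivation order; in derivation order, a linear-time learner makes at most $C(L)$ mistakes. A gap of any polynomial degree survives unlimited preprocessing of the template. Conversely, without one-way functions, capacity is attainable on efficiently generated instances of infinitely many sizes. The main tool is a way to embed a long computation in a template so that switching clauses off creates very few additional meanings.

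## 1 Introduction

A rule learner selects a subset $S$ of a template $L$ of $N$ definite clauses, adds it to a background $\mathrm{BK}$, and predicts with the least Herbrand model. Tiwari et al. (2026) call this model the *content* of $S$, and study

$$\Omega_L=\{\operatorname{lhm}(\mathrm{BK}\cup S):S\subseteq L\},\qquad C(L)=\log_2|\Omega_L| .$$

Halving over $\Omega_L$ makes at most $C(L)$ mistakes. For bandwidth templates and trees, they run it by dynamic programming, so there an efficient learner pays for $C(L)$ bits of meaning instead of $N$ bits of syntax.

The reach of this approach depends on whether every template has such a learner. Hardness of counting $\Omega_L$ would not settle the matter. A learner need not count: it may use a larger, more tractable class, and it may settle for $\mathrm{poly}(C(L))$ mistakes. There is also reason for optimism, since consistent contents are easy to find whenever the background consists of facts. We prove that the answer is nevertheless negative, by nearly the largest possible margin.

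**What is borrowed and what is new.** Sequences that are easy to compute forwards and hard to predict backwards are due to Blum (1994). The obstacle to placing one in a template is that every intermediate value must be an atom and every clause can be switched off. A direct simulation of a long computation therefore acquires spurious contents at each step, and its capacity is as large as the mistake bound one hopes to prove. We overcome this with an unconditional construction (Section 3), and obtain three results.

*(i)* Under any one-way function, capacity $N^\varepsilon$ is compatible with $N^{1-\varepsilon}$ mistakes for all efficient learners (Theorem 1). The trivial upper bound is $N$.

*(ii)* For every $c$, some fixed templates force $C(L)^c$ mistakes whatever polynomial-size data structure is prepared for them (Theorem 2).

*(iii)* The cryptographic assumption is necessary for hardness on efficiently generated instances (Theorem 3). This direction adapts a known argument.

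**Related work.** Four lines of work are relevant.

**1.** *Learning logic programs.* Cohen (1995) proves cryptographic hardness of PAC learning recursive first-order programs. Our templates are ground and are efficiently PAC learnable, by the dual of the closure algorithm of Helmbold, Sloan and Warmuth (1990).

**2.** *Computational limits of online learning.* Blum (1994) separates efficient PAC learning from efficient online learning, and Bun (2020) extends the separation to private learning. Their domain is exponentially large, and the forward computation is not part of the concept. Here the whole domain is listed and includes every step of that computation. Blanc et al. (2025) derive time–mistake tradeoffs from NP-hardness, using classes that are also hard to PAC learn from few samples.

**3.** *Oracle-efficient learning.* Hazan and Koren (2016), Kozachinskiy and Steifer (2024), and Attias, Hanneke and Ramaswami (2025) prove lower bounds when the class is seen only through an oracle. Our learner has the complete description of the class, a consistency algorithm, and the query sequence.

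**4.** *Tools.* We use expander codes (Sipser and Spielman, 1996), the tree of seeds of Goldreich, Goldwasser and Micali (1986), and isolation of preimages by hashing (Valiant and Vazirani, 1986; Goldreich, Levin and Nisan, 1995). The converse follows Impagliazzo and Levin (1990) and Naor and Rothblum (2006).

## 2 Preliminaries: frontiers and efficient learners

Unless stated otherwise, $\mathrm{BK}$ is one fact $a_0$ and $L$ is ground. We call $L$ *binary* if every body has one or two atoms. We call it *acyclic* if the atoms are listed so that each head follows its body. This listing is the *forward order*, and its reverse is the *backward order*.

For acyclic $L$, a set $R\ni a_0$ is a content exactly when each of its other atoms heads a clause whose body lies in $R$. The *frontier* $\partial R$ is the set of atoms outside $R$ that head such a clause.

**Example 1 (Spreading through pairs).** Every binary template is the grounding, over a fixed relation $\mathsf{tie}$, of the recursive schema

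$$\mathsf{marked}(Z)\leftarrow\mathsf{marked}(X),\ \mathsf{marked}(Y),\ \mathsf{tie}(X,Y,Z).$$

This is the spreading rule of Tiwari et al. with one more recursive atom.

**Proposition 1 (What is easy).** *Let $L$ be acyclic with $n$ atoms, and let $d=\max_{R\in\Omega_L}|\partial R|$. Then*

$$\mathrm{VC}(\Omega_L)=d\le C(L)\le d\log_2(n+1).$$

*Predicting with the largest content that avoids the negative examples takes linear time per round and is consistent. It makes at most $d$ mistakes in forward order, at most $d(1+\ln T)$ expected mistakes on $T$ i.i.d. queries, and at most $N$ mistakes in any order.*

All sizes below are polynomial in a security parameter $\kappa$. An *efficient learner* is a family of polynomial-size randomized circuits. It receives the template, may keep state, and need not predict with a content. One-wayness and indistinguishability are also defined against polynomial-size circuits, with negligible advantage. All proofs are in Appendix A.

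## 3 Combinatorial Model: Long computations with few contents

### Networks

We compute with *missing* atoms: a gate is on when its atom is absent from the content. Switching clauses off can then turn a gate on without cause. We call this a fault.

A *network* is a sequence of *modules*. Each module is a list of gates, together with some pairs of its gates called *conflicts*. Every gate $g$ has a *demand* $f_g$ of one of two kinds.

- An *input gate* demands the value of its *source*, which is a gate of an earlier module or an external *pin*. This connection is a *wire*.
- An *internal gate* demands $\bigwedge A$ or $b\vee\bigwedge A$. Here $b$ and the nonempty set $A$ consist of earlier gates of the same module.

Nothing is the source of two wires. There are $2\lambda$ pins $(i,0),(i,1)$, for $i\in[\lambda]$, all wired to the first module.

**Definition 1 (Runs, faults, rigidity).** A *run* on an interval $I$ of modules is a $0/1$ assignment $z$ to all pins and gates such that $z_g\ge f_g(z)$ for every gate in $I$, and no conflict in $I$ has both gates on. Values outside $I$ are arbitrary. A *fault* is a gate of $I$ with $z_g>f_g(z)$. Let $\varphi(P)$ be the largest number of faults in a run on any interval of the network $P$.

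The pins are *complete* if at least one of $(i,0),(i,1)$ is on for each $i$. The network is *rigid* if every run on all its modules with complete pins has no fault.

The *evaluation* of $P$ on $\sigma\in\{0,1\}^\lambda$ turns on exactly the pins $(i,\sigma_i)$ and gives each gate its demand. We say that $P$ *accepts* $\sigma$ if this violates no conflict.

**Lemma 1 (From networks to templates).** *A network $P$ with $q$ modules of at most $w$ gates can be converted in polynomial time into an acyclic binary template with at most $2qw^2$ clauses, whose frontiers have size at most $\varphi(P)+w+1$. Its atoms are the gates, in order, interleaved with control atoms. If $P$ accepts $\sigma$, then the control atoms and the gates that are off in the evaluation form a content.*

### Locks

A lock recovers a whole key from part of it, using only Horn rules.

**Definition 2 (Lock).** A *$\delta$-lock* consists of:

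- a set $Y$ of $m$ Boolean variables, including $\lambda$ *secret variables* and $k\ge\lambda$ *key variables* $s_1,\dots,s_k$ (the two kinds may overlap);
- a circuit $E$ extending each $x\in\{0,1\}^\lambda$ from the secret variables to all of $Y$;
- rules $A\to\ell$, where $\ell$ is a literal and $A$ is a nonempty set of literals.

We require that every consistent set of literals that is closed under the rules and assigns at least $\delta k$ key variables assigns all key and secret variables. The lock *fits* $x$ if the literals true in $E(x)$ form a closed set.

**Lemma 2 (Two locks).**

*(a) For an absolute constant $\delta<1$, one can construct in polynomial time a $\delta$-lock that fits every $x$.*

*(b) Fix any $\delta\in(0,1)$ and a polynomial-time function $F$ on $\{0,1\}^\lambda$. Given $y$ with $F^{-1}(y)=\{x\}$, one can construct in polynomial time, from $y$ alone, a $\delta$-lock that fits $x$.*

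### Blocks

We now wrap a network so that each gate, when on, discloses a few key literals. A run with many faults discloses enough to open the lock. This completes the pins of the next block, where rigidity forbids further faults.

Let $P$ have $q$ modules of at most $w$ gates. Take a $\delta$-lock and a circuit $\Phi:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$. Put

$$\eta=1/\log_2(1/\delta),\qquad r=\lceil\eta\log_2(4q)\rceil .$$

Give each module $M$ of $P$ a list $\Gamma_M\in[k]^r$ such that:

$(\star)$ For every $A\subseteq[k]$ with $|A|<\delta k$, fewer than $k$ of the lists have all their entries in $A$.

Random lists fail with probability at most $2^kq^k\delta^{rk}\le2^{-k}$. We fix a good choice depending only on $q,k,\delta$. A list $\Gamma$ and an *index* $\tau\in\{0,1\}^{|\Gamma|}$ determine a *guard*, namely the literals $s_{\Gamma(i)}=\tau_i$.

The *block* $Q$ is the following network.

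**Setup.** The first module computes $x'\mapsto(E(x),\sigma)$, where $(x,\sigma)=\Phi(x')$ and $x'$ is read from the pins. It uses the usual dual-rail simulation: each Boolean value has two conflicting gates, one for it and one for its negation, computed by AND, OR and copy gates. It has a separate output gate for each literal of $Y$ and each pin of $P$.

**Copies.** Each module $M$ of $P$ is replaced by $2^r$ copies, conflicts included. All gates in the copy with index $\tau$ have the guard given by $\Gamma_M$ and $\tau$.

**Relays.** Consider a wire of $P$ from module $M$ to module $M'$. The copies of its source form a family indexed by assignments to the list $\Gamma_M$. We change this list to $\Gamma_{M'}$ in stages.

1. *Split* stages append the entries of $\Gamma_{M'}$ one at a time. To append $i$, create one module for each current index $\tau$. It has an input gate $a$, wired to the current gate of index $\tau$, and two gates $a\wedge(s_i=0)$ and $a\wedge(s_i=1)$, with indices $\tau0$ and $\tau1$.
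2. *Merge* stages delete the entries of $\Gamma_M$ from the front, one at a time. For each new index $\tau$, create a module with two input gates, wired to the current gates $0\tau$ and $1\tau$, and their disjunction, with index $\tau$.

The final family is wired to the corresponding copies of the wire's target. A relay input gate has the guard of its source; the other relay gates have the guard of their list and index. If the source is a pin, start from its setup output with the empty list and omit the merges.

The *group* of $M'$ consists of the relays of its incoming wires, followed by its copies. Groups appear in the order of the modules of $P$. The gates in copies and relays are the *core* gates.

**Carrying the lock.** Each module after the setup also begins with one input gate per literal of $Y$, wired to the last gate for that literal in the preceding module. The split stages read these gates.

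An *update* $A\to\ell$ appends the gate $\ell\vee\bigwedge A$, which becomes the current gate for $\ell$; literals are read at their current gates. After its core, a module performs the update $\{g\}\to\ell$ for each core gate $g$ and each $\ell$ in its guard. It then performs all rules of the lock as updates, $2m$ times over. The last gates of opposite literals conflict.

The *outputs* of $Q$ are the last gates of the secret literals. They are called complete in the same sense as pins.

**Lemma 3 (Blocks).** *Let $w'$ bound the module size of $Q$, and define its overhead as*

$$e=2w'+5rw\,\bigl(k(w+1)+3\bigr).$$

*(i) A run on an interval of $Q$ has at most $e+\varphi(P)$ faults. If it has more than $e$ faults and the interval includes the last module, then the outputs are complete.*

*(ii) If $P$ is rigid, every run on all of $Q$ with complete pins has no fault and has complete outputs.*

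*(iii) Suppose $\Phi(x')=(x,\sigma)$, the lock fits $x$, and $P$ accepts $\sigma$. Then $Q$ accepts $x'$. In the evaluation, the lock gates hold $E(x)$ throughout. A core gate is off if its guard is false in $E(x)$. Otherwise it has the value of the gate or wire it represents in the evaluation of $P$ on $\sigma$.*

### Towers

Fix a branching number $B$ and a height $h$. Consider the tree of words over $[B]$ of length at most $h$, with a lock and a circuit $\Phi_u$ at each non-root node $u$.

For a leaf $v$, let $P_v$ be one module of $2\lambda$ input gates wired to the pins, with opposite gates in conflict. For an internal node $v$, let $Q_{vj}$ be the block built from $P_{vj}$ and the data at $vj$. Let $P_v$ be the concatenation $Q_{v1},\dots,Q_{vB}$, in which the outputs of each block serve as the pins of the next. The *tower* is $P_\varnothing$.

**Proposition 2 (Few faults).** *If every block has overhead at most $e$, then*

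$$\varphi(P_\varnothing)\le2^h(Be+2\lambda).$$

The tower has $B^h$ leaves, while this bound is linear in $B$.

## 4 Probabilistic Model: Targets that cannot be read backwards

**Lemma 4 (Unique secrets).** *If one-way functions exist, there are a polynomial $\lambda=\lambda(\kappa)\ge\kappa$, distributions $\mathcal D$ on $\{0,1\}^\lambda$, and polynomial-time functions $F,G$ with $|G(x)|=2\lambda$, such that:*

- *each $x$ in the support of $\mathcal D$ is the only preimage of $F(x)$;*
- *for $x\sim\mathcal D$, the pair $(F(x),G(x))$ is indistinguishable from $(F(x),U)$, where $U$ is uniform and independent.*

The distribution $\mathcal D$ need not be efficiently samplable.

Each node $v$ receives a *seed* $\sigma_v$. Each non-root node $u$ receives a *secret* $x_u$ and a *pad* $p_u$. Writing $x_{v0}=\sigma_v$ for internal $v$, we require

$$(x_{vj},\sigma_{vj})=G(x_{v,j-1})\oplus p_{vj},\tag{1}$$

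and we set $\Phi_u(x')=G(x')\oplus p_u$. We use two versions.

**Planted tower.** Take $F,G,\mathcal D$ from Lemma 4. Draw the secrets and the internal seeds from $\mathcal D$, and the leaf seeds uniformly, all independently. Define the pads by (1). At $u$, use the lock of Lemma 2(b) for $y_u=F(x_u)$.

**Fixed tower.** Let $\lambda=\kappa$, let $G$ be a length-doubling pseudorandom generator (Håstad et al., 1999), and let $F$ be constant. Set all pads to zero, draw $\sigma_\varnothing$ uniformly, and define the other strings by (1). Use the lock of Lemma 2(a).

In both versions the template is efficiently computable from the pads, the values $F(x_u)$ and the lists. In the fixed version it does not depend on the seed. By Lemma 3(iii) and induction, the tower accepts $\sigma_\varnothing$. The target $R^\star$ is the content given by Lemma 1.

**Proposition 3 (Backward unpredictability).** *Let $h$ and $\delta$ be fixed and let $B$ be polynomial in $\lambda$. In either version, every efficient learner queried in backward order makes at least $B^h/3$ expected mistakes, for all large $\kappa$.*

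## 5 Adversarial Model: The mistakes of efficient learners

**Theorem 1 (Efficient learners pay for syntax).** *Assume one-way functions exist, and let $\varepsilon>0$. There are a polynomial $N=N(\kappa)\ge\kappa$ and distributions on pairs $(L,R^\star)$, with $R^\star\in\Omega_L$, such that:*

*(i) for all large $\kappa$, every $L$ in the support is acyclic and binary, has at most $N$ clauses, and satisfies $C(L)\le N^\varepsilon$;*

*(ii) every efficient learner, given $L$ and queried in backward order, makes at least $N^{1-\varepsilon}$ expected mistakes for all large $\kappa$.*

By Proposition 1, the same targets cost at most $N^\varepsilon$ mistakes in forward order.

One might hope to study a template once, at any cost, and to learn efficiently afterwards. This also fails.

**Theorem 2 (Unlimited preprocessing).** *Assume one-way functions exist, and let $c\ge1$. There are fixed acyclic binary templates $L_\kappa$ of polynomial size, with $C(L_\kappa)\ge\kappa$, and distributions on their contents, with the following property. Every efficient learner, even one whose circuits depend arbitrarily on $L_\kappa$, makes at least $C(L_\kappa)^c$ expected mistakes in backward order for all large $\kappa$.*

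In particular, no classes $\Omega'\supseteq\Omega_{L_\kappa}$ with $\log_2|\Omega'|<C(L_\kappa)^c$ have polynomial-size representations that allow efficient counting of the members consistent with a sample. Such a representation would implement Halving. Thus transfer matrices and tree recursions have no general counterpart, even an approximate one.

**Corollary 1 (Other losses, and switchable facts).** *On the instances of Theorem 1, every efficient learner has expected log-loss regret and $0/1$ regret at least $N^{1-\varepsilon}$. The Bayes mixture and Hedge achieve $N^\varepsilon$ and $O(N^{(1+\varepsilon)/2})$, respectively.*

*The capacity and mistake bounds of Theorems 1 and 2 also hold for templates in which a polynomial-size set of Horn rules is fixed in the background and all facts are switchable.*

The second form is that of the transitive-closure template of Tiwari et al. Its content classes are intersection-closed.

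**Theorem 3 (The assumption is necessary).** *The following are equivalent.*

*(a) One-way functions exist.*

*(b) Some randomized polynomial-time algorithm, on input $1^\kappa$, generates a ground template (with any background), a target content and a query sequence, on which every efficient learner makes more than $\frac12\mathbb E[C(L)]+1$ expected mistakes for all large $\kappa$.*

## 6 Concluding remarks

Semantic capacity bounds the information a learner needs. Once clauses have two body atoms, it does not bound the mistakes of efficient learners, and it can be off by almost the whole size of the template. Efficient learning at capacity requires structure beyond acyclicity, short clauses and easy consistency.

These results are asymptotic, and the degrees of the polynomials grow quickly with $1/\varepsilon$. We leave open whether the full gap of Theorem 1 survives unlimited preprocessing.

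## References

- I. Attias, S. Hanneke, A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
- G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.
- A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.* 23, 1994.
- M. Bun. A computational separation between private learning and online learning. arXiv:2007.05665, 2020.
- W. Cohen. PAC-learning recursive logic programs: negative results. *JAIR* 2, 1995.
- O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM* 33, 1986.
- O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- O. Goldreich, L. Levin, N. Nisan. On constructing 1-1 one-way functions. *ECCC*, 1995.
- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28, 1999.
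- E. Hazan, T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- D. Helmbold, R. Sloan, M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning* 5, 1990.
- R. Impagliazzo, L. Levin. No better ways to generate hard NP instances than picking uniformly at random. *FOCS*, 1990.
- R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.
- A. Kozachinskiy, T. Steifer. Simple online learning with consistent oracle. *COLT*, 2024.
- M. Naor, G. Rothblum. Learning to impersonate. *ICML*, 2006.
- M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inf. Theory* 42, 1996.
- A. Tiwari, A. G. Gray, J. Lenchner, S. Rubin, N. Feamster, W. Szpankowski. Optimal learning of logical semantics from data. arXiv:2611.41815, 2026.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.

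## Appendix A Full proofs

### A.1 Frontiers (Proposition 1)

Contents are closed under union. An atom other than $a_0$ lies in $R$ exactly when it has a body in $R$ and is not in $\partial R$. So $\partial R$ determines $R$ by induction in forward order, and $|\Omega_L|\le(n+1)^d$.

Adding any subset of $\partial R$ to $R$ gives a content, so $\partial R$ is shattered. Conversely, let $A$ be shattered, and let $R$ be the largest content avoiding $A$. For $a\in A$, choose a content $R'$ with $R'\cap A=\{a\}$. The first atom of $R'\setminus R$ lies in $\partial R$. By maximality of $R$ it lies in $A$, so it is $a$. Hence $A\subseteq\partial R$, and $\mathrm{VC}(\Omega_L)=d$.

The learner's hypothesis is found by forward chaining with the negative examples deleted. It contains the target, so the learner errs only on negative atoms, and at most once per head. In forward order the hypothesis agrees with the target on all earlier atoms, so each mistake lies in $\partial R^\star$.

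Among $t$ examples, those misclassified after training on the other $t-1$ form a shattered set, by closure under union. Exchangeability bounds the probability of a mistake in round $t$ by $d/t$. ∎

### A.2 From networks to templates (Lemma 1)

Process the modules in order, keeping a current control atom $c$, initially $a_0$. Use these clauses.

| Object | Clauses |
|---|---|
| input gate $g$ with source gate $a$ | $g\leftarrow a,c$ |
| input gate $g$ wired to a pin | $g\leftarrow c$ |
| $g$ demanding $\bigwedge A$ | $g\leftarrow a$, for each $a\in A$ |
| $g$ demanding $b\vee\bigwedge A$ | $g\leftarrow b,a$, for each $a\in A$ |
| conflict $\{g,g'\}$ | $c'\leftarrow c,g$ and $c'\leftarrow c,g'$ |

Conflicts are processed after the gates of their module, and each creates a new current control atom $c'$. A module contributes at most $2w^2$ clauses. For an accepting evaluation, the table shows that each off gate and each new control atom has a body made of off gates and control atoms. These atoms therefore form a content.

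Now let $R$ be any content. Turn a gate on exactly when it is missing from $R$, and turn all pins off. Let $M$ be the first module that creates a control atom missing from $R$.

The modules before $M$ (all modules, if there is no such $M$) violate no conflict. A gate in them has a body in $R$ exactly when its demand is $0$. So the assignment is a run on these modules, and their frontier gates are its faults.

After the first missing control atom, every clause for a control atom has a missing body atom. By induction, so does every clause for a gate in a module after $M$. The rest of the frontier thus consists of at most $w$ gates of $M$ and one control atom. ∎

### A.3 Locks (Lemma 2)

*The code.* We use the following form of the Sipser–Spielman construction. There are constants $\beta>0$ and $D$, a linear encoding $x\mapsto u\in\{0,1\}^\nu$ with $\nu=O(\lambda)$ whose coordinates include $x$, and parity checks of weight at most $D$, all constructible in polynomial time, such that:

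> Every nonempty set of at most $\beta\nu$ coordinates meets some check in exactly one coordinate.

To verify this form, place the coordinates on the edges of an explicit $D$-regular graph with $v=\Theta(\lambda)$ vertices and second eigenvalue at most $D/100$. At each vertex impose all dual codewords of a fixed code of rate at least $3/4$ and distance at least $D/50$. The resulting rate is at least $1/2$.

Suppose a nonempty edge set $Z$ meets no check exactly once. Then it has at least $D/50$ edges at each vertex it touches. If it touches $t$ vertices, the expander mixing lemma gives

$$tD/50\le2|Z|\le Dt^2/v+Dt/100.$$

Hence $t\ge v/100$ and $|Z|\ge\nu/5000$. So $\beta=10^{-4}$ suffices.

*Conventions.* The rules of a parity relation infer each of its variables from each assignment to the others. A rule with empty body and conclusion $\ell$ abbreviates the rules $\ell'\to\ell$ for all key literals $\ell'$.

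*(a)* Take $u$ as the key, with the rules of its checks, and let $\delta=1-\beta$. If a closed set left between $1$ and $\beta\nu$ coordinates unassigned, some check would assign one of them. Every codeword is closed.

*(b) Step 1 (basic rules).* Choose a constant $j$ with $(1-\beta)^j\le\delta/2$, and put $\theta=\delta/(2j)$. The key bits are

$$s_t=u_{t_1}\oplus\dots\oplus u_{t_j},\qquad t\in[\nu]^j .$$

Let $V$ be the set of inputs and gates of a bounded fan-in circuit computing $(u,s,F(x))$ from $x$. The *basic rules* are:

- the rules inferring each gate from its inputs;
- the rules of the checks on $u$;
- the rules of $s_t\oplus s_{t'}\oplus u_a\oplus u_b=0$, whenever $t,t'$ differ in exactly one position and have entries $a,b$ there;
- empty-body rules asserting that the output of $F$ is $y$.

The evaluation on $x$ is closed under these rules.

*Step 2 (a few extra bits suffice).* Let $A\subseteq[\nu]^j$ have density at least $\delta$. We claim that some $J\subseteq[\nu]$ with $|J|\le1/\theta$ has this property: every set closed under the basic rules that assigns $s_t$ for $t\in A$ and $u_a$ for $a\in J$ assigns all of $V$.

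Join $a,b\in[\nu]$ if they are the differing entries of two points of $A$ on an axis-parallel line. Let $U$ be the union of the components with at least $\theta\nu$ vertices. Let $J$ contain one vertex of each such component.

Lines with fewer than $\theta\nu$ points of $A$ contain at most $j\theta\nu^j=\delta\nu^j/2$ points of $A$ in total. Every other point of $A$ has all its entries in $U$. Thus $(|U|/\nu)^j\ge\delta/2$, and $|U|\ge(1-\beta)\nu$. The four-variable relations assign $u$ on $U$. The checks then assign all of $u$, including $x$, and the gate rules assign the rest of $V$.

*Step 3 (case analysis).* For every assignment $\gamma$ to a set $J$ of at most $1/\theta$ coordinates of $u$, and every literal $\ell$ over $V$, add a variable $[\gamma,\ell]$. The circuit $E$ gives it the truth value of "$\gamma$ implies $\ell$". The lock has the following rules, where $\ell,\ell'$ range over the literals of $V$:

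- $\ell\to[\gamma,\ell]$, and the empty-body rule for $[\gamma,\ell]$ when $\ell\in\gamma$;
- $\{[\gamma,a]:a\in A'\}\to[\gamma,\ell]$, for each basic rule $A'\to\ell$;
- $\{[\gamma,\ell],[\gamma,\neg\ell]\}\to[\gamma,\ell']$;
- $\{[\gamma,\ell]:\gamma\in\{0,1\}^J\}\to\ell$, for each $J$.

There are polynomially many, and $E(x)$ is closed under them.

Let $K$ be a closed set assigning at least $\delta k$ key variables. Take $J$ from Step 2, and for $\gamma\in\{0,1\}^J$ put $K_\gamma=\{\ell:[\gamma,\ell]\in K\}$. This set is closed under the basic rules and contains $\gamma$ and the key literals of $K$. It therefore assigns all of $V$.

If $K_\gamma$ is inconsistent, it contains every literal over $V$. Otherwise it is the evaluation of the circuit on a preimage of $y$, which must be $x$. In both cases it contains the evaluation on $x$. By the last rule, so does $K$. ∎

### A.4 Blocks and towers (Lemma 3 and Proposition 2)

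Fix a run on an interval $I$ of $Q$.

*Step 1 (lock gates).* The gates for one literal form a chain in which each demand is at least the preceding value. Within $I$ the chain is nondecreasing, so it has at most one fault. The setup and the lock gates together have at most $w'+2m\le2w'$ faults.

If $I$ contains only the setup, part (i) follows. Otherwise, let $K$ be the set of literals that are on at the end of $I$. The conflicts make $K$ consistent. The updates put into $K$ the guard of every core gate of $I$ that is on.

*Step 2 (one group).* Divide the core gates of a group into families: the copies of one gate of $P$, the input gates of one relay stage, or the output gates of one relay stage. There are at most $w+4rw\le5rw$ families. Two members of a family have different indices for the same list, so their guards contradict each other. Hence at most $5rw$ core gates of a group are on within $I$.

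*Step 3 (simulation).* Suppose $I$ contains some consecutive whole groups, and the lock gates assign the entire key $s$ at their start. We claim that the core faults in these groups are at most the faults of some run of $P$ on the corresponding modules.

Give each gate of $P$ the value of its unique copy whose guard is true under $s$. Give each pin the value of its setup output. In the groups considered, gates with false guards are off by Step 1, so they are not faults. Internal gates and conflicts of a true copy behave exactly as in $P$.

For a wire, the relay gates with true guards form a path from the true copy of the source to the true copy of the target. Each gate on it after the source demands exactly the value of its predecessor: at a split the key literal is on, and at a merge the other input is off. So values along the path are nondecreasing. There is at most one fault after the source, and if there is one, the source is off and the target is on. That is a fault of the target in $P$. This proves the claim.

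*Step 4 (proof of (i)).* The *opening group*, if there is one, is the first group by whose end the guards of the on core gates of $I$ mention at least $\delta k$ key variables. Let $A$ be the set of key positions mentioned before the opening group, or in all of $I$ if there is none. Then $|A|<\delta k$.

Outside the first group of $Q$, each guard in the group of $M'$ mentions all of $\Gamma_M$, where $M$ is $M'$ or the source module of a wire into $M'$. By $(\star)$, fewer than $k$ modules $M$ have their list inside $A$. Each accounts for at most $w+1$ groups. So at most $k(w+1)+1$ groups before the opening have a core gate on within $I$.

Add the opening group and the last group that meets $I$. By Steps 1 and 2, these groups, the setup and the lock gates have at most $e$ faults in total. If there is no opening group, there are no other faults.

Otherwise, consider the last module of the opening group within $I$. After its guard updates, its lock gates hold a set of literals assigning at least $\delta k$ key variables. After the $2m$ passes they hold at least the closure of that set. This closure lies in $K$, so it is consistent. By Definition 2 it assigns all key and secret variables, and these literals stay on through $I$. Step 3 bounds the core faults in the remaining groups by $\varphi(P)$. This proves (i).

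*Step 5 (proof of (ii)).* With complete pins, at least one gate of each input pair of the setup is demanded. The conflict keeps the other off, so neither is a fault. By induction, each later dual-rail pair has exactly one demanded gate and no fault.

Thus the setup assigns every variable of $Y$ and completes the pins of $P$. No further literal can turn on without a conflict. So the lock gates have no faults and the outputs are complete. Step 3 applies to all the groups, and rigidity of $P$ excludes core faults.

*Step 6 (proof of (iii)).* Use induction along $Q$. The setup produces $E(x)$ and $\sigma$. A relay passes the value of its wire along the true path and is off elsewhere. The true copy of a module therefore evaluates as in $P$. A false copy has all its inputs off, so all its gates are off, because the sets $A$ in demands are nonempty. Guard updates add only literals of $E(x)$, and the rules add nothing because the lock fits $x$. No conflict is violated. ∎

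*Proof of Proposition 2.* A leaf network is rigid and has at most $2\lambda$ faults. By Lemma 3(ii) and induction, every $P_v$ is rigid.

Take a run on an interval of $P_v$, and consider the first block, if any, with more than $e$ faults. If the interval continues past that block, its outputs are complete by (i). By (ii), all later blocks lying wholly in the interval have no faults. So only that block and the last block meeting the interval can exceed $e$ faults. This gives

$$\varphi(P_v)\le Be+2\max_j\varphi(P_{vj}),$$

and the bound follows by induction. ∎

### A.5 Unique secrets (Lemma 4)

Let $f$ be one-way on $\kappa$ bits. Choose a uniform input $a$ and a uniform affine map $g:\mathbb F_2^\kappa\to\mathbb F_2^{\kappa+1}$. Put $M=|f^{-1}(f(a))|$ and $i=\lceil\log_2M\rceil+1$. Define

$$f'(a,g,i)=\bigl(f(a),\,g,\,i,\,g(a)_{\le i}\bigr).$$

By pairwise independence, $(a,g,i)$ is the only preimage of its image with probability at least $1/2$. Condition on this event.

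The function $f'$ is hard to invert on the conditioned distribution. Suppose a circuit, without loss of generality deterministic, inverts it with probability $\alpha$. It then succeeds with probability at least $\alpha/2$ without the conditioning.

Given $f(a)$, guess $i\in[\kappa+1]$, choose $g$, choose a uniform $z\in\{0,1\}^i$, and run the circuit. For the correct $i$ and a fixed $g$, distinct preimages that the circuit recovers correspond to distinct strings $z$. Each string has probability $2^{-i}>1/(4M)$. So this procedure inverts $f$ with probability at least $\alpha/(8(\kappa+1))$, and $\alpha$ is negligible.

By Goldreich and Levin (1989), a predictor for $\langle a,\rho\rangle$, with $\rho$ uniform and public, yields an inverter with polynomially related success probability. Their reduction applies to any distribution of $a$.

Let $x$ consist of $\kappa$ independent tuples $(a,g,i,\rho)$, each conditioned as above. Let $F(x)$ list the values $(f'(a,g,i),\rho)$. Then $x$ is the only preimage of $F(x)$. A hybrid argument, with the other tuples fixed as advice, shows that the $\kappa$ inner products are pseudorandom given $F(x)$. Let $G(x)$ be their stretch to $2|x|$ bits by a pseudorandom generator, which exists by Håstad et al. (1999). ∎

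### A.6 Backward unpredictability (Proposition 3)

The tower has polynomial size, by (2) below. Fix a leaf $v$. Its *view* consists of all pads, all values $F(x_u)$, and the secrets $x_u$ for the nonempty prefixes $u$ of $v$.

*Step 1 ($\sigma_v$ is pseudorandom given the view).* Arrange the seeds and secrets in a binary tree, in which $x_{u,j-1}$ has children $x_{uj}$ and $\sigma_{uj}$. Let $z_0=\sigma_\varnothing,z_1,\dots,z_t=\sigma_v$ be the path to $\sigma_v$. Then $t\le hB$, and none of the secrets in the view lies on this path.

Replace $G(z_0),\dots,G(z_{t-1})$ in (1) by independent uniform strings, one at a time. Just before $G(z_i)$ is replaced, $z_i$ is a fresh sample that affects the view and $\sigma_v$ only through $F(z_i)$ and $G(z_i)$. This is clear for $i=0$. For $i>0$:

- in the fixed tower, $z_i$ is half of the uniform string substituted last;
- in the planted tower, the pad that encodes $z_i$ has become uniform and independent of it.

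So each replacement is indistinguishable; the other independent samples are fixed as advice. After the last replacement, $\sigma_v$ is uniform and independent of the view. The advantage is negligible uniformly in $v$, since the worst leaf can also be given as advice.

*Step 2 (a marked gate).* In $P_v$, mark the gate wired to pin $(\lambda,1)$, and list it last. Its value is the last bit of $\sigma_v$. In passing from $P_{uj}$ to $P_u$, mark the copy of the marked gate whose guard is true under $E(x_{uj})$. Different leaves give different marked gates in the tower.

We claim that the position of the marked gate and the values of all later gates are efficiently computable from the view. Assume this for $P_{uj}$. By Lemma 3(iii), a gate after the marked gate in $Q_{uj}$ is one of the following:

- a lock gate, whose value is determined by $x_{uj}$;
- a core gate with false guard, which is off;
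- a core gate with true guard that represents a later gate of $P_{uj}$, or a wire into one, and has that gate's value.

The blocks after $Q_{uj}$ are evaluated directly from $x_{uj}$. This proves the claim for $P_u$.

*Step 3 (mistakes).* All control atoms belong to $R^\star$. So the view efficiently determines the template and every label seen before the marked atom in backward order. By Step 1, the learner errs on that atom with probability at least $1/2-o(1)$. Sum over the $B^h$ leaves. ∎

This proof does not use $(\star)$, so it holds for any choice of the lists.

### A.7 Parameters (Theorems 1 and 2)

Fix $h\ge5$ and $\delta$, and let $B$ be a fixed power of $\lambda$. Let $q_\ell$ and $w_\ell$ be the number of modules and the largest module size at height $\ell$. Thus $q_0=1$ and $w_0=2\lambda$.

A relay has fewer than $2\cdot4^r$ modules. A block therefore has at most $1+q2^r+2qw4^r\le4qw4^r$ modules. A guard has at most $2r$ literals. Since $4^r\le4(4q)^{2\eta}$, we obtain

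$$q_\ell\le16B\,w_{\ell-1}q_{\ell-1}(4q_{\ell-1})^{2\eta},\qquad w_\ell\le(2r+1)w_{\ell-1}+p(\lambda).\tag{2}$$

Here $p$ is a polynomial that accounts for the setup and the lock. It does not depend on $B$.

All these quantities are polynomial in $\lambda$. Hence $r=O(\log\lambda)$, and $r\le\lambda$ for large $\lambda$. It follows that there is an integer $a$, *independent of the exponent of $B$*, such that $W=\lambda^a$ bounds every $64w_\ell$ and every overhead for large $\lambda$.

Now choose $B=W^h$. Propositions 1 and 2 and Lemma 1 give, for large $\lambda$,

$$C(L)=O(BW\log\lambda)\le B^2.\tag{3}$$

Proposition 3 gives at least $B^h/3\ge B^{h-1}$ expected mistakes.

*Theorem 2.* Use the fixed tower with $h\ge2c+3$. Then $B^{h-1}\ge C(L)^c$. Distinct seeds give distinct contents, so $C(L)\ge\kappa$. ∎

*Theorem 1.* Use the planted tower with $h\ge5/\varepsilon$ and $\delta=2^{-4h^2}$, so that $\eta=1/(4h^2)$. By (2), $q_\ell\le BWq_{\ell-1}^{1+2\eta}$. Thus $t_\ell=\log_Bq_\ell$ satisfies $t_0=0$ and $t_\ell\le(1+2\eta)t_{\ell-1}+1+1/h$. Therefore

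$$t_h\le(h+1)(1+2\eta)^h\le(h+1)(1+1/h)\le h+3 .$$

The template has at most $2q_hw_h^2\le B^{h+4}$ clauses. Put $N=B^{h+4}$. By (3),

$$C(L)\le N^{2/(h+4)}\le N^\varepsilon .$$

The expected number of mistakes is at least

$$B^{h-1}=N^{1-5/(h+4)}\ge N^{1-\varepsilon}.\qquad∎$$

### A.8 Other losses and switchable facts (Corollary 1)

The target has zero loss, so regret equals loss. Rounding a probabilistic prediction causes a mistake only when its log loss is at least one bit. This gives both lower bounds. The upper bounds are the standard $C(L)$ and $O(\sqrt{C(L)T})$, with $T\le N+1$ rounds.

A set $Z$ of atoms other than $a_0$ is the complement of a content exactly when it contains every head all of whose bodies meet $Z$. For the table in A.2, this says that $Z$ is closed under the following definite rules:

- $a\to g$ and $c\to g$ for an input gate, omitting the first when the source is a pin;
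- $A\to g$ for an internal gate, together with $b\to g$ when $b$ is present;
- $c\to c'$ and $\{g,g'\}\to c'$ for a conflict.

Drop the rules with body $a_0$. Put the others in the background, and make each atom other than $a_0$ a switchable fact. The new contents are exactly the complements of the old ones. Complementing the labels preserves capacity and mistakes. ∎

### A.9 Necessity of one-way functions (Theorem 3)

*(a) implies (b).* Generate the fixed tower with $h=5$, random lists, a uniform seed and the backward order. This takes polynomial time. Condition $(\star)$ fails with exponentially small probability, so $\mathbb E[C(L)]\le B^2+o(1)$. Proposition 3 gives $B^5/3$ expected mistakes.

*(b) implies (a).* Suppose one-way functions do not exist. We use the theorem of Impagliazzo and Luby (1989). For every polynomial-time function $\psi$ of a uniform string $\omega$, and every inverse-polynomial accuracy, it gives an efficient algorithm with this property for infinitely many $\kappa$: on input $\psi(\omega)$ it outputs $\omega'$ such that $(\psi(\omega),\omega')$ is within that statistical distance of $(\psi(\omega),\omega)$.

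Take any generator. Pad its query sequence $\gamma_1,\dots,\gamma_T$ so that $T$ is a power of two depending only on $\kappa$, and write $y_t$ for the labels. Let $\psi$ map the generator's coins and a uniform $t\in[T]$ to

$$X_t=(t,\ \mathrm{BK},\ L,\ \gamma_{\le t},\ y_{<t}).$$

In round $t$, the learner samples a preimage of $X_t$ and predicts the label which that preimage gives to $\gamma_t$.

Let $p_t=\Pr[y_t=1\mid X_t]$. With exact sampling, the probability of a mistake is $\mathbb E[2p_t(1-p_t)]\le\frac12H(y_t\mid X_t)$. Since $R^\star$ and $X_t$ determine $y_t$, the chain rule gives

$$\sum_tH(y_t\mid X_t)=\sum_tI(R^\star;y_t\mid X_t)\le H(R^\star\mid\mathrm{BK},L)\le\mathbb E[C(L)].$$

Sampling with accuracy $1/T$, averaged over $t$, adds at most one expected mistake. So for infinitely many $\kappa$ the learner makes at most $\frac12\mathbb E[C(L)]+1$ expected mistakes, and (b) fails. ∎
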